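\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\vsig}{v_{\rm sig}}
\newcommand{\Psig}{\Psi_{\rm sig}}
\newcommand{\Pin}{\Psi_{\rm input}}
\newcommand{\emax}{E_{max}}

\begin{document}
\title{A Simple Proof of the Quartic Quantum Speedup\\ for Tensor Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Hastings' theorem that a quantum computer, using polynomial space, can detect and recover the signal in a spiked tensor quartically faster than the classical spectral method. Earlier proofs build the input state for phase estimation from the tensor, and must then control its correlation with the Hamiltonian. We show that one fixed state, a condensate of maximally entangled pairs, works for every signal. Its overlap with the relevant eigenspace follows from Schur's lemma. The proof covers even and odd order at the original threshold. The runtime is $\poly(N)D^{1/4}$, where $N$ is the dimension of the signal and $D$ that of the Hilbert space, with no further factor exponential in the number of particles.
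\end{abstract}

\section{Introduction}
A rank-one signal in a noisy matrix can be sought by diagonalizing the matrix, but tensors of higher order offer no such direct method. The standard model for this question is the spiked tensor of Ref.~\cite{RM},
\be
T_0=\lambda\vsig^{\otimes p}+G,
\ee
where $\vsig\in\mathbb R^N$ is unknown, $|\vsig|=\sqrt N$, and $G$ is Gaussian noise. Polynomial time algorithms are known for $\lambda$ above roughly $N^{-p/4}$~\cite{RM,HSS}. The spectral methods of Refs.~\cite{WEM,H} reach smaller $\lambda$ by using larger matrices. In Ref.~\cite{H} the matrix is a Hamiltonian $H(T_0)$ for $n$ bosons in $N$ modes. It has dimension $D=\binom{N+n-1}{n}$, and the power method takes time and space about $D$.

The main result of Hastings~\cite[Theorem 6]{H} is that, once the signal energy $E_0$ exceeds a bound $\emax$ on the noise energy by a constant factor, a quantum algorithm performs detection and recovery in polynomial space and expected time
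\be
\label{old}
\poly\bigl(N,n,1/(E_0-\emax),\log(D/\epsilon)\bigr)\,\exp(O(n))\,\log(N)^{4n}\,\bigl(N^{-p/4}/\lambda\bigr)^{n/p}\,D^{1/4},
\ee
where $\epsilon$ is an error parameter. The algorithm applies phase estimation and amplitude amplification to a perturbed version of the state $|T_0\rangle^{\otimes n/p}$. The hard step is to show that this state overlaps the high energy eigenspace, since both depend on $G$. Ref.~\cite{H} does this by interpolating the noise and using extremal and anti-concentration inequalities for polynomials. The simplest earlier approach that we know is that of Schmidhuber, O'Donnell, Kothari, and Babbush~\cite{SOKB}. They split the data into two independent tensors, one for the Hamiltonian and one for the state, and then estimate moments of a symmetrized power of the second tensor. Refs.~\cite{F,H2,SH} build on that work, and Ref.~\cite{H2} carries the splitting over to the bosonic Hamiltonian for even $p$.

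In this paper, we keep the form of the Hamiltonian, the phase estimation, and the amplification, but use an input state that does not depend on the data. First, this removes the hard step. There is no splitting, and no random state to normalize, symmetrize, or expand in powers of the noise. Lemma \ref{overlap} replaces all of this. Second, it improves Eq.~(\ref{old}) to $\poly(N)D^{1/4}$. We also give short proofs of the spectral and recovery statements that the theorem needs, so that no lemma is taken from the papers above.

The reason that a fixed state can work is that the signal is real. The maximally entangled pair $N^{-1/2}\sum_\mu|\mu\rangle|\mu\rangle$ has inner product $N^{-1/2}$ with $e\otimes e$ for {\it every} real unit vector $e$. Hence $n/2$ pairs have inner product $N^{-n/4}$ with $e^{\otimes n}$, which is the amplitude needed for a quartic speedup. One must still show that the rest of the state does not cancel this amplitude after projection onto high energy. For that we use complex noise, whose distribution is invariant under the full unitary group.

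The paired state itself is familiar. It is proportional to the average of $u^{\otimes n}$ over real unit vectors $u$ (see Ref.~\cite{Harrow} for such averages). Contracting pairs of indices is the basis of the classical partial trace algorithm~\cite{HSSS}, and the operator that creates a pair occurs in Ref.~\cite{H} in an unwanted term of the Hamiltonian. We do not know of an earlier use of this state as the input for this problem.

\subsection{Definitions, Ensembles, and Assumptions}
\label{defs}
We fix $p\geq3$ and let $N\to\infty$. ``With high probability'' means with probability $1-o(1)$. We write $|\cdot|$ for the $\ell_2$ norm of a vector or tensor, $\Vert\cdot\Vert$ for the operator norm, and $(n)_r=n(n-1)\cdots(n-r+1)$. The symmetric subspace of $(\mathbb C^d)^{\otimes j}$ has dimension $D(d,j)=\binom{d+j-1}{j}$, so $D=D(N,n)\leq N^n$.

The signal is arbitrary and $\lambda>0$ is known. Put
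$$e=\vsig/\sqrt N,\qquad s=\lambda N^{p/2},\qquad S=s\,e^{\otimes p}.$$
{\it Detection} means distinguishing the spiked case $T_0=S+G$ from the unspiked case $T_0=G$. {\it Recovery} means finding, in the spiked case, a vector $x$ with $|\langle e|x\rangle|/|x|=1-o(1)$. In the {\it real ensemble} the entries of $G$ are independent standard Gaussians. In the {\it complex ensemble} their real and imaginary parts are independent centered Gaussians of variance $1/2$.

Define
\be
\begin{array}{llll}
p\mbox{ even:}\quad& r=p/2,\quad& E_0=(n)_r\,s,\quad& V=(n)_rN^r/2,\\[2pt]
p\mbox{ odd:}& r=p-1,\quad& E_0=(n)_r\,s^2,\quad& V=(n)_rN^{r+1},
\end{array}
\ee
and let $E_*=\sqrt{2Vn\log N}$. The following is assumed throughout.
\begin{assumption}
\label{assmp}
The noise is from the complex ensemble. The number $n$ is even, with $r\leq n=O(N^\theta)$ for a constant $\theta<1/p$. For some constant $c>0$ we have $E_0\geq(1+c)E_*$.
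\end{assumption}

Let us check that this covers the setting of Ref.~\cite{H}. The hypotheses there include $n=O(N^\theta)$ for sufficiently small $\theta$, $\lambda=O(N^{-p/4})$, and $E_0\geq(1+c)\emax$, which together exclude $p\leq2$. Here
$$\emax=\sqrt{2J\log N}\,n^{p/4+1/2}N^{p/4}\quad(p\mbox{ even}),\qquad \emax=2\sqrt{J\log N}\,(nN)^{p/2}\quad(p\mbox{ odd}),$$
where $J=(n)_r/n^r+o(1)$ in the real ensemble and twice that in the complex one. Odd $p$ is treated there in the complex ensemble.

In the complex ensemble $\emax=(2+o(1))E_*$, so our energy condition is weaker. In the real ensemble with even $p$, we have $\emax=(\sqrt2+o(1))E_*$. We then replace $T_0$ by $(T_0+iG')/\sqrt2$, with $G'$ fresh real noise. This gives the complex ensemble and divides $E_0$ by $\sqrt2$, so our condition holds with $c/2$ in place of $c$. If the input has been symmetrized, we first add back independent Gaussian noise orthogonal to the symmetric tensors. Both conversions are noted in Ref.~\cite{H}. Finally, if $n$ is odd we use $n+1$ bosons. This increases $E_0/E_*\propto\sqrt{(n)_r/n}$ and multiplies $D$ by at most $N$.

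For either parity, $E_0\geq E_*$ gives $s^4\geq N^p/n^{p-2}$, and so
\be
\label{size}
s=\Omega\bigl(N^{(p-1)/4+1/(2p)}\bigr).
\ee
We will also use the standard net bound for Gaussian tensors (apply Ref.~\cite{TS} to real and imaginary parts). A tensor $G$ of fixed order $k$ and dimension $d$ from the complex ensemble obeys, except with probability $\exp(-d)$,
\be
\label{net}
\max_{|u_1|=\cdots=|u_k|=1}|G(u_1,\ldots,u_k)|\leq C_k\sqrt d .
\ee

\subsection{Outline}
Section \ref{rec} reduces recovery to finding a matrix correlated with the signal. Section \ref{spec} defines the Hamiltonian and gives its symmetry and spectral properties, using a norm bound proven in section \ref{rand}. Section \ref{quant} gives the input state and the algorithm. The new step is lemma \ref{overlap}, and the main result is theorem \ref{main}.

\section{Recovery}
\label{rec}
We use Gaussian rounding, as in Ref.~\cite{H}, followed by one tensor power iteration, as in Refs.~\cite{RM,WEM}.
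\begin{lemma}
\label{round}
Consider the spiked case and fix $\gamma>0$. Suppose we have a real matrix $Y$, possibly depending on $G$, such that with high probability $|Y|\leq2$ and $\langle e|Y|e\rangle\geq\gamma$. Then recovery is possible in polynomial time, with high probability.
\begin{proof}
Draw a standard real Gaussian vector $g$ and set $u=Yg/|Yg|$. Given such a $Y$, the Gaussian $\langle e|Yg\rangle$ has standard deviation $|Y^Te|\geq\gamma$, and $\E|Yg|^2\leq4$. So with high probability $|\langle e|u\rangle|\geq1/\log N$. Output
$$x={\rm Re}\,T_0(u,\ldots,u,\cdot)=s\langle e|u\rangle^{p-1}e+{\rm Re}\,G(u,\ldots,u,\cdot).$$
By Eq.~(\ref{net}), the last term has norm $O(\sqrt N)$ uniformly in $u$. By Eq.~(\ref{size}), the term before it has norm $\omega(\sqrt N)$.
\end{proof}
\end{lemma}

\section{Spectral Method}
\label{spec}
\subsection{Hamiltonian Definition and Symmetry}
We work in the symmetric subspace of $(\mathbb C^N)^{\otimes n}$, with bosonic operators obeying $[a_\mu,a^\dagger_\nu]=\delta_{\mu\nu}$. For $r$-tuples $\mu,\nu$, and a matrix $M$ indexed by such tuples, let
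$$A_{\mu\nu}=a^\dagger_{\mu_1}\cdots a^\dagger_{\mu_r}a_{\nu_1}\cdots a_{\nu_r},\qquad B(M)=\sum_{\mu,\nu}M_{\mu\nu}A_{\mu\nu},\qquad h(M)=\frac{B(M)+B(M)^\dagger}2.$$
Equivalently, $B(M)$ is the sum, over the $(n)_r$ ordered choices of $r$ distinct particles, of $M$ acting on those particles. Hence
\be
\label{triv}
\Vert h(M)\Vert\leq(n)_r\Vert M\Vert.
\ee
For even $p$, read a tensor $T$ as an $N^r$-by-$N^r$ matrix. For odd $p$, let $T^\sigma$ be the slice with last index $\sigma$, read as an $N^{r/2}$-by-$N^{r/2}$ matrix. The Hamiltonian of Ref.~\cite{H} is
\be
H(T)=h(T)\quad(p\mbox{ even}),\qquad H(T)=\sum_{\sigma=1}^Nh(T^\sigma\otimes T^\sigma)\quad(p\mbox{ odd}).
\ee

\begin{lemma}
\label{symm}
Let $U$ be a unitary on $\mathbb C^N$ with $Ue=e$. Then $U^{\otimes n}H(T_0)(U^\dagger)^{\otimes n}$ has the same distribution as $H(T_0)$.
\begin{proof}
Conjugating $H(T)$ by $U^{\otimes n}$ amounts to conjugating the matrix $T$, or each slice $T^\sigma$, by a tensor power of $U$. This is a unitary map on the space of tensors, so it preserves the complex ensemble. It fixes $S$, since the matrix $S$, or each of its slices, is a multiple of a tensor power of $|e\rangle\langle e|$.
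\end{proof}
\end{lemma}

A real orthogonal change of basis, applied to all $p$ indices, preserves both the ensemble and the formulas for $H$. So in the analysis we take $e$ to be the first basis vector. Let $\Psig=e^{\otimes n}$ and $n_1=a^\dagger_1a_1$. For both parities $H(S)=E_0\,(n_1)_r/(n)_r$, and therefore
\be
\label{signal}
H(S)\Psig=E_0\Psig,\qquad 0\leq H(S)\leq E_0\,n_1/n.
\ee

\subsection{Signal and Noise}
The next section proves the following.
\begin{lemma}
\label{noise}
For any fixed $\eta>0$, with high probability $\Vert H(G)\Vert\leq(1+\eta)E_*$.
\end{lemma}

Set $\delta=c/(4+4c)$, so that $E_*\leq(1-4\delta)E_0$. Let $\Pi$ project onto the eigenvalues of $H(T_0)$ that are at least $(1-\delta)E_0$.
\begin{lemma}
\label{gap}
With high probability, in the unspiked case $\Vert H(T_0)\Vert\leq(1-3\delta)E_0$, and in the spiked case
\be
\label{gapeq}
\Vert H(T_0)-H(S)\Vert\leq(1-3\delta)E_0,\qquad\langle\Psig|\Pi|\Psig\rangle\geq\delta/4.
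\ee
In particular, $\Vert H(T_0)\Vert\leq2E_0$ in both cases.
\begin{proof}
For even $p$, $H(S+G)=H(S)+H(G)$. For odd $p$ there is also the cross term $h(S^1\otimes G^1+G^1\otimes S^1)$. By Eqs.~(\ref{size},\ref{net},\ref{triv}), its norm is $O((n)_r\,sN^{(p-1)/4})=o(E_0)$. So the norm bounds follow from lemma \ref{noise} with $\eta=\delta/2$.

Next, $\langle\Psig|H(G)|\Psig\rangle$ equals $(n)_r\,{\rm Re}\,G_{1\ldots1}$ for even $p$ and $(n)_r\,{\rm Re}\sum_\sigma G_{1\ldots1\sigma}^2$ for odd $p$. Its root mean square is at most $(n)_r$ or $(n)_r\sqrt N$ respectively, which is $o(E_0)$. Since $H(T_0)\leq(1-\delta)E_0+2E_0\Pi$, with high probability
$$(1-\delta/2)E_0\leq\langle\Psig|H(T_0)|\Psig\rangle\leq(1-\delta)E_0+2E_0\langle\Psig|\Pi|\Psig\rangle.$$
This gives the second bound in Eq.~(\ref{gapeq}).
\end{proof}
\end{lemma}

\section{Spectrum of Random Hamiltonian}
\label{rand}
We prove lemma \ref{noise} by matrix concentration. For even $p$ this is the method of Ref.~\cite{WEM}. For odd $p$ we sum over independent slices, as Ref.~\cite{HSS} does for $p=3$. This takes the place of the diagrammatic expansion in Ref.~\cite{H}.

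The two inequalities we need are Theorems 1.2 and 1.4 of Ref.~\cite{Tropp}. Let $X$ be a random Hermitian $D$-by-$D$ matrix with $\Vert\E X^2\Vert\leq v$. Suppose either that $X$ is a linear combination of fixed Hermitian matrices with independent real standard Gaussian coefficients, in which case put $R=0$, or that $X$ is a sum of independent centered Hermitian matrices of norm at most $R$. Then
$$\Pr[\Vert X\Vert\geq t]\leq2D\exp\Bigl(-\frac{t^2}{2v+2Rt/3}\Bigr).$$
At $t=(1+\eta)E_*$ this is at most $2N^nN^{-((1+\eta)^2-o(1))n}=o(1)$, provided that
\be
\label{need}
v=(1+o(1))V,\qquad RE_*=o(V).
\ee

To compute variances, note that on $k$ bosons $\sum_\mu a^\dagger_\mu a_\mu=k$ and $\sum_\nu a_\nu a^\dagger_\nu=N+k$. Using each identity $r$ times, starting from the middle of the product, gives
\be
\label{Q}
\sum_{\mu,\nu}A_{\mu\nu}A_{\mu\nu}^\dagger=(n)_r(N+n-1)_r\equiv Q=(1+o(1))(n)_rN^r.
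\ee
Since $A_{\mu\nu}^\dagger=A_{\nu\mu}$, the same holds with the two factors exchanged.

\subsection{Even $p$}
Let $B=B(G)$. Then $\E B^2=0$ and $\E BB^\dagger=\E B^\dagger B=Q$. So $H(G)$ is Gaussian with $\E H(G)^2=Q/2$, and Eq.~(\ref{need}) holds with $R=0$.

\subsection{Odd $p$}
Now $H(G)$ is the sum of the $N$ independent matrices $X_\sigma=h(G^\sigma\otimes G^\sigma)$. Fix $\sigma$ and write
$$B=B(G^\sigma\otimes G^\sigma)=\sum_{\alpha,\beta}g_\alpha g_\beta A^{\alpha\beta},$$
where the $g_\alpha$ are the entries of the slice. The operators $A^{\alpha\beta}$ are the $A_{\mu\nu}$ relabelled. They obey $A^{\alpha\beta}=A^{\beta\alpha}$, because creation operators commute with each other, as do annihilation operators. We have $\E B^2=0$ and $\E[g_\alpha g_\beta\overline g_{\alpha'}\overline g_{\beta'}]=\delta_{\alpha\alpha'}\delta_{\beta\beta'}+\delta_{\alpha\beta'}\delta_{\beta\alpha'}$. Hence $\E BB^\dagger=\E B^\dagger B=2Q$ and $\E X_\sigma^2=Q$.

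Replace $X_\sigma$ by zero whenever $\Vert G^\sigma\Vert>C_2N^{r/4}$. By Eq.~(\ref{net}), with high probability this changes no term. The new terms are centered, since $G^\sigma\to iG^\sigma$ preserves the distribution and the norm of the slice and reverses the sign of $X_\sigma$. Their second moments are at most $Q$, so we may take $v=NQ=(1+o(1))V$. By Eq.~(\ref{triv}) we may take $R=C_2^2(n)_rN^{r/2}$, and then
$$RE_*/V=O\Bigl(\sqrt{n^p\log(N)/N}\Bigr)=o(1).$$
So Eq.~(\ref{need}) holds, and lemma \ref{noise} is proven. \qed

\section{Quantum Algorithm}
\label{quant}
\subsection{Paired Input State}
Let $m=n/2$, let $|0\rangle$ be the vacuum, and define
\be
\label{input}
\Phi=\frac1{m!}\Bigl(\frac12\sum_\mu a^\dagger_\mu a^\dagger_\mu\Bigr)^m|0\rangle,\qquad\Pin=\Phi/|\Phi|.
\ee
This expression is the same in every real orthonormal basis. So we can prepare the state without knowing $e$, and analyze it with $e$ as the first basis vector.

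Let
$$w_d(k)=\prod_{i=0}^{k-1}\frac{d+2i}{2+2i}$$
be the coefficient of $t^k$ in $(1-t)^{-d/2}$. Comparing products term by term,
\be
\label{w}
\frac1n\leq w_1(m),\qquad w_1(k)\leq 1,\qquad w_d(k)^2\leq\prod_{i=0}^{k-1}\frac{(d+2i)(d+2i+1)}{(2+2i)(1+2i)}=D(d,2k).
\ee
(For the first bound, replace each factor with $i\geq1$ by $2i/(2+2i)$.) In the basis of occupation numbers, the multinomial theorem gives
\be
\label{occ}
\Phi=\sum_{m_1+\cdots+m_N=m}\sqrt{w_1(m_1)\cdots w_1(m_N)}\;|2m_1,\ldots,2m_N\rangle.
\ee
Multiplying generating functions, $|\Phi|^2=w_N(m)\leq D^{1/2}$.

We store each occupation number in a register of dimension $n+1$ and prepare $\Pin$ one mode at a time. If $l$ pairs remain for the last $d$ modes, we put $k$ pairs in the next mode with amplitude $\sqrt{w_1(k)w_{d-1}(l-k)/w_d(l)}$. These amplitudes multiply to those of $\Pin$, and the circuit has polynomial size.

\begin{lemma}
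\label{overlap}
In the spiked case, with high probability,
$$\langle\Pin|\Pi|\Pin\rangle\geq\frac{\delta^2}{64\,n}\,D^{-1/2}.$$
\begin{proof}
Let $P_j$ project onto the states with exactly $j$ bosons outside mode $1$. The group $U(N-1)$ of unitaries fixing $e$ acts on this space as the $j$-th symmetric power of $\mathbb C^{N-1}$. These representations are irreducible (see, e.g., Ref.~\cite{Harrow}). They are inequivalent, since a scalar $z$ acts as $z^j$.

Let $\phi=\Pi\Psig$. By lemma \ref{symm}, the distribution of $\phi$ is invariant under this group. So Schur's lemma gives
$$\E\,|\phi\rangle\langle\phi|=\sum_{j=0}^n q_j\frac{P_j}{D(N-1,j)},\qquad q_j\geq0,\quad\sum_jq_j=\E|\phi|^2\leq1.$$
By Eq.~(\ref{occ}), $P_0\Phi=\sqrt{w_1(m)}\,\Psig$, the components with odd $j$ vanish, and $|P_{2k}\Phi|^2=w_1(m-k)w_{N-1}(k)$. Thus
$$\langle\Phi|\Pi|\Psig\rangle=\sqrt{w_1(m)}\,\langle\Psig|\Pi|\Psig\rangle+Z,\qquad Z=\langle\Phi|(1-P_0)|\phi\rangle,$$
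and by Eq.~(\ref{w}), for $N\geq3$,
$$\E|Z|^2=\sum_{k=1}^mq_{2k}\frac{w_1(m-k)\,w_{N-1}(k)}{D(N-1,2k)}\leq\max_{k\geq1}\frac1{w_{N-1}(k)}=\frac2{N-1}.$$
By lemma \ref{gap} and Eq.~(\ref{w}), the term preceding $Z$ is at least $\delta/(4\sqrt n)$ with high probability. Since $n=o(N)$, Markov's inequality gives $|Z|\leq\delta/(8\sqrt n)$ with high probability. Hence $|\Pi\Phi|\geq|\langle\Phi|\Pi|\Psig\rangle|\geq\delta/(8\sqrt n)$. Now square and divide by $|\Phi|^2\leq D^{1/2}$.
\end{proof}
\end{lemma}

\subsection{Algorithm and Runtime}
We use two standard subroutines. Set $L=\lceil N^6D^{1/4}\rceil$ and $\epsilon=L^{-3}$, so that $\log(1/\epsilon)=O(n\log N)$.

{\it Phase estimation.} In the occupation basis, each row of $H(T_0)$ has at most $N^{2r}$ nonzero entries, computable in polynomial time. Suppose $\Vert H(T_0)\Vert\leq2E_0$. Then sparse Hamiltonian simulation~\cite{BCK} and phase estimation~\cite{KSV} give a circuit of size $\poly(N,\log(1/\epsilon))$ that leaves each eigenvector unchanged and sets a flag qubit. The flag is raised with probability at least $1/2$ for eigenvalues $\geq(1-\delta)E_0$, and at most $\epsilon$ for eigenvalues $\leq(1-2\delta)E_0$.

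Let $\mathcal A$ prepare $\Pin$ and then apply this circuit. Let $P$ be the probability that the flag is raised, and let $\rho$ be the state of the bosons conditioned on that event. Within the same size bound, $\mathcal A$ can be implemented to error $\epsilon$. It will be called at most $L$ times, so this error changes probabilities by $o(1)$ and we ignore it.

{\it Amplitude amplification}~\cite{BHMT}. Without knowing $P$, one can produce a copy of $\rho$ using an expected $O(P^{-1/2})$ calls to $\mathcal A$ and its inverse. The procedure consists of separate attempts, and an attempt that makes $k$ calls succeeds with probability $\sin^2(k\arcsin\sqrt P)\leq k^2P$. So the probability of any success within $L$ calls is at most $L^2P$.

\begin{algorithm}
\caption{Quantum algorithm with paired input state. The inputs are $T_0$, $\lambda$, $n$, and $c$.}
\label{alg}
\begin{itemize}
\item[1.] Use amplitude amplification on $\mathcal A$ to produce $N^5$ copies of $\rho$. If this is not finished after $L$ calls in total, stop and report ``unspiked''. Otherwise report ``spiked''.
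\item[2.] For each pair of modes $\mu,\nu$, measure $(a^\dagger_\mu a_\nu+a^\dagger_\nu a_\mu)/(2n)$ on $N^3$ of the copies. Let $Y_{\mu\nu}$ be the average result.
\item[3.] Return the vector obtained from $Y$ by lemma \ref{round}.
\end{itemize}
\end{algorithm}

\begin{theorem}
\label{main}
Let $p\geq3$ be even or odd, and let Assumption \ref{assmp} hold. With high probability, algorithm \ref{alg} achieves both detection and recovery. It uses space $\poly(N)$ and time
$$\poly(N)\,D(N,n)^{1/4},$$
where the polynomials do not depend on $n$.
\begin{proof}
The cost is that of $L$ calls to $\mathcal A$, polynomially many measurements on two registers, and the rounding step. This gives the time and space bounds. For correctness, fix a tensor $T_0$ for which the conclusions of lemmas \ref{gap} and \ref{overlap} hold.

In the unspiked case all eigenvalues are below $(1-2\delta)E_0$, so $P\leq\epsilon$. The algorithm then reports ``spiked'' with probability at most $L^2\epsilon=o(1)$.

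In the spiked case $P\geq\delta^2D^{-1/2}/(128n)$. The expected number of calls needed in step 1 is $O(N^5\sqrt n\,D^{1/4})=o(L)$, so that step finishes with high probability. The state $\rho$ has weight at most $\epsilon/P=o(1)$ on eigenvalues $\leq(1-2\delta)E_0$. Hence $\tr(\rho H(T_0))\geq(1-2\delta-o(1))E_0$. Let $\rho_1$ be the single particle density matrix, $(\rho_1)_{\mu\nu}=\tr(\rho\,a^\dagger_\mu a_\nu)/n$. By Eqs.~(\ref{signal},\ref{gapeq}),
$$\langle e|\rho_1|e\rangle=\frac{\tr(\rho\,n_1)}n\geq\frac{\tr(\rho H(S))}{E_0}\geq\delta-o(1).$$
Each observable in step 2 has norm at most $1$ and mean ${\rm Re}\,(\rho_1)_{\mu\nu}$, so $\E|Y-{\rm Re}\,\rho_1|^2\leq1/N$. Since $e$ is real and $|\rho_1|\leq1$, lemma \ref{round} applies with $\gamma=\delta/2$.
\end{proof}
\end{theorem}

For $\lambda=O(N^{-p/4})$ we have $(N^{-p/4}/\lambda)^{n/p}\geq\exp(-O(n))$. So theorem \ref{main}, with the reductions of subsection \ref{defs}, gives detection and recovery within the time (\ref{old}) over the whole range of parameters in Ref.~\cite{H}.

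Remark: any smaller $\epsilon$ may be used, at the cost of a factor $\poly(\log(1/\epsilon))$. This makes the weight of $\rho$ below the energy cutoff as small as desired, which is the role of the error parameter in Eq.~(\ref{old}).

\section{Discussion}
The second quadratic speedup in tensor PCA does not require an input state built from the tensor. It is enough that the signal is real, which gives the paired state its overlap, and that the noise can be made unitarily invariant, which prevents cancellation. Our argument says nothing about the original input state $|T_0\rangle^{\otimes n/p}$. Nor does it apply directly to the sparse Boolean problems of Refs.~\cite{SOKB,F,SH}, whose noise lacks this invariance.

As in Ref.~\cite{H}, the speedup is measured against the power method with the same number of bosons, and it is not a lower bound on classical algorithms. Sharper norm bounds for related matrices~\cite{KX} and other classical methods~\cite{GHOS,H2} are now known. Our proof uses the energy condition only through lemma \ref{noise} and Eq.~(\ref{size}). So, as in the framework of Ref.~\cite{SOKB}, a better bound on $\Vert H(G)\Vert$ in the complex ensemble would carry over to the quantum algorithm, as long as Eq.~(\ref{size}) holds.

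\begin{thebibliography}{99}
\bibitem{RM} E.~Richard and A.~Montanari, A statistical model for tensor PCA, NeurIPS 2014, 2897--2905.
\bibitem{HSS} S.~B. Hopkins, J.~Shi, and D.~Steurer, Tensor principal component analysis via sum-of-squares proofs, COLT 2015.
\bibitem{WEM} A.~S. Wein, A.~El Alaoui, and C.~Moore, The Kikuchi hierarchy and tensor PCA, FOCS 2019; arXiv:1904.03858.
\bibitem{H} M.~B. Hastings, Classical and quantum algorithms for tensor principal component analysis, Quantum {\bf 4}, 237 (2020); arXiv:1907.12724.
\bibitem{SOKB} A.~Schmidhuber, R.~O'Donnell, R.~Kothari, and R.~Babbush, Quartic quantum speedups for planted inference, Phys. Rev. X (2025); arXiv:2406.19378.
\bibitem{F} E.~Fontana, S.~Omanakuttan, J.~L. Kim, J.~Sullivan, M.~Perlin, R.~Shaydulin, and S.~Chakrabarti, End-to-end quantum algorithms for tensor problems, arXiv:2510.07273.
\bibitem{H2} M.~B. Hastings, Accelerating classical and quantum tensor PCA, arXiv:2602.10366.
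\bibitem{SH} A.~Schmidhuber and M.~B. Hastings, The Kikuchi hierarchy is sharp for $k$XOR, arXiv:2607.29672.
\bibitem{Harrow} A.~W. Harrow, The church of the symmetric subspace, arXiv:1308.6595.
\bibitem{HSSS} S.~B. Hopkins, T.~Schramm, J.~Shi, and D.~Steurer, Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors, STOC 2016.
\bibitem{TS} R.~Tomioka and T.~Suzuki, Spectral norm of random tensors, arXiv:1407.1870.
\bibitem{Tropp} J.~A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. {\bf 12}, 389--434 (2012).
\bibitem{BCK} D.~W. Berry, A.~M. Childs, and R.~Kothari, Hamiltonian simulation with nearly optimal dependence on all parameters, FOCS 2015.
\bibitem{KSV} A.~Yu. Kitaev, A.~H. Shen, and M.~N. Vyalyi, {\it Classical and Quantum Computation}, AMS, 2002.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp, Quantum amplitude amplification and estimation, Contemp. Math. {\bf 305}, 53--74 (2002).
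\bibitem{KX} P.~K. Kothari and J.~Xu, Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices, arXiv:2510.03061.
\bibitem{GHOS} M.~Gupta, W.~He, R.~O'Donnell, and N.~G. Singer, A classical quadratic speedup for planted $k$XOR, arXiv:2508.09422.
\end{thebibliography}
\end{document}
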